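\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Haus}{\mathcal{H}^{d-1}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\dvol}{\,\mathrm{dvol}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
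\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\vecc}{vec}

\title{Asymptotic Normality of the Riemannian Cross-covariance\\ without Support Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Riemannian cross-covariance measures dependence between manifold-valued random objects by comparing their logarithms after parallel transport. Its estimator is known to be asymptotically normal when the data lie in one convex region on which the logarithm is smooth. This excludes every distribution of full support on a compact manifold. This paper removes the restriction and determines the consequences. The known central limit theorem holds for all boundedly supported laws with unique, nondegenerate Fr\'echet means if and only if every geodesic of the manifold minimizes up to its first conjugate point. All simply connected symmetric spaces have this property. On an arbitrary complete manifold we give a necessary and sufficient condition for the estimator and the means to be jointly asymptotically normal, and we compute the correction to the variance for continuous densities. We also show that, after centering at the population cross-covariance based at the sample means, the estimator is asymptotically normal under uniqueness of the means and a moment condition alone. The results cover spheres, symmetric positive definite matrices and Kendall's planar shape space, while a skew-normal limit occurs on the circle.
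\end{abstract}

\section{Introduction}
Second-order analysis of directions, shapes and covariance matrices usually begins by mapping each observation to the tangent space at a Fr\'echet mean. Two random objects $X$ and $Y$ give two different tangent spaces. \citet{soto} join them by parallel transport and obtain an intrinsic cross-covariance $\Sigma$. Their main asymptotic result, Theorem~3.19, states that the plug-in estimator $\hS$ is $\sqrt n$-asymptotically normal.

That result rests on a Taylor expansion of the logarithm at every observation, so it needs $X$ and $Y$ to stay in a common convex neighborhood. Standard models, such as the von Mises--Fisher distribution, do not. They put mass arbitrarily close to the cut locus, where the logarithm is discontinuous, and there a small error in the mean can change a tangent vector completely. The effect of the cut locus on the mean has been studied in depth. It turns out that good behavior of the means does not imply good behavior of the cross-covariance.

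This paper makes three contributions:
\begin{enumerate}
\item we prove, on every complete manifold, a linear representation and a central limit theorem for $\hS$ with random centering. They need no condition on supports, densities, Hessians, or the rate of convergence of the means (Lemma~\ref{lem:rep} and Theorem~\ref{thm:universal});
\item we give a necessary and sufficient condition for joint asymptotic normality around $\Sigma$ (Theorem~\ref{thm:clt}), and verify it, with an explicit influence function, for continuous densities (Theorem~\ref{thm:density}), and;
\item we characterize the manifolds on which the theorem of \citet{soto} remains true, with the same variance formula, when its support and smoothness assumptions are deleted (Theorems~\ref{thm:nocleave} and~\ref{thm:converse}). They include all three spaces used in that paper.
\end{enumerate}

\section{Background}
We first fix the geometric notation, and then review what is known about covariances and about Fr\'echet means near the cut locus.

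\subsection{Riemannian Geometry}\label{ss:geom}
Throughout, $\M$ is a complete, connected, smooth Riemannian manifold of dimension $d$ without boundary. We assume neither compactness nor a curvature bound. A \emph{minimizing velocity} from $m$ to $x$ is a vector $\xi\in T_m\M$ with $\exp_m\xi=x$ and $|\xi|=\dist(m,x)$. We fix any Borel choice $\log_mx$ of such a vector. The cut locus $\Cut(m)$ has volume zero, and the relation $x\in\Cut(m)$ is closed and symmetric. When $x\notin\Cut(m)$, both $\log_mx$ and the parallel transport $\Gamma_m^x$ along the minimizing geodesic are unique and smooth in $(m,x)$.

We call $x$ a \emph{cleave point} of $m$ if exactly two minimizing geodesics join them and $x$ is conjugate to $m$ along neither. The cleave points form a smooth hypersurface $\Cl(m)$, relatively open in $\Cut(m)$. The other cut points are negligible for the Hausdorff measure $\Haus$:
\begin{equation}\label{eq:null}
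\Haus\big(\Cut(m)\setminus\Cl(m)\big)=0 ;
\end{equation}
see \citet{bardenle} and \citet[Lemmas 1 and 2]{hlw}. We record a simple consequence, proved in Appendix~\ref{app:geom}.

\begin{proposition}\label{prop:cleave}
The manifold $\M$ has no cleave points if and only if every geodesic minimizes up to its first conjugate point (forever, if there is none).
\end{proposition}

This property holds on Hadamard manifolds and on compact simply connected symmetric spaces \citep{crittenden}. It is preserved by products, so it holds on all simply connected symmetric spaces. It fails on flat tori and on real projective spaces.

\subsection{Related Literature - Covariance}
The covariance of the logarithm of one random object goes back to \citet{pennec}. Parallel transport is used to compare covariance structures by \citet{linyao} for functional data and by \citet{petersen} for random densities. \citet{ap} define a cross-covariance by taking both logarithms at one footpoint.

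The closest work is \citet{soto}, whose central limit theorem has six assumptions. Three concern the law: finite second and fourth moments (A2, A5), and unique means at which the Fr\'echet functions are $C^2$ with positive definite Hessians (A4). The other three localize the problem. There is a convex normal neighborhood $\mathcal U$ of both means and the footpoint (A1). It contains the data with probability at least $1-\delta$ (A3). On it, the transported logarithm is $C^2$ with bounded first derivatives (A6). The proof given there applies to $\delta=0$, and Section~\ref{ss:circle} shows that the conclusion can fail for arbitrarily small $\delta>0$. We know of no limit theorem for this estimator that allows the data to approach the cut locus.

\subsection{Related Literature - Fr\'echet Means}
Consistency and asymptotic normality of sample means are due to \citet{bp03,bp05}. \citet{eh} and \citet{pal} use M-estimation theory to handle laws that reach the cut locus. When the Hessian is singular the mean can be \emph{smeary}, converging more slowly than $n^{-1/2}$ \citep{hh,eh}. On compact manifolds, \citet{hlw} found a term in the Hessian that is an integral over the cleave points. They assume a continuous density near the cut locus, a volume bound for nearby cut loci, and an integrability condition. \citet[Theorem 1.4]{lh} proved that the cut locus of a Fr\'echet mean always has probability zero.

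In technique we are closest to \citet{naka}. That paper proves a central limit theorem for the population gradient evaluated at the sample mean, assuming that the population Fr\'echet function is $C^{1,\alpha}$. It brackets the logarithm by second differences of the squared distance, and we use such brackets too. We control their size by the minimality of the \emph{sample} mean, so no smoothness of the population is needed.

These results do not determine the behavior of $\hS$. A mean minimizes a Lipschitz criterion. A cross-covariance integrates the discontinuous logarithm of $X$ against a weight of either sign, and that weight is invisible to both Fr\'echet functions.

\section{Riemannian Cross-covariance without Support Restrictions}
Appendix~\ref{app:geom} contains the geometric estimates. Section~\ref{ss:asymp} is proved in Appendix~\ref{app:asymp}, and Section~\ref{ss:cut} in Appendix~\ref{app:cut}.

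\subsection{Riemannian Covariance}
Let $X,Y$ have Fr\'echet means $\mu,\nu$. Fix a footpoint $p\notin\Cut(\mu)\cup\Cut(\nu)$ and identify $T_p\M$ isometrically with $\R^d$. We use the normal coordinates $m(u)=\exp_\mu(\Gamma_p^\mu u)$ and $\tilde m(v)=\exp_\nu(\Gamma_p^\nu v)$. For small $\theta=(u,v)$ put
\begin{align*}
\phi_u(x)&=\Gamma_{m(u)}^p\log_{m(u)}x, & f_x(u)&=\tfrac12\dist^2(m(u),x), & R(x)&=1+\dist(\mu,x),\\
\psi_v(y)&=\Gamma_{\tilde m(v)}^p\log_{\tilde m(v)}y, & \tilde f_y(v)&=\tfrac12\dist^2(\tilde m(v),y), & S(y)&=1+\dist(\nu,y).
\end{align*}
Write $U=\phi_0(X)$, $V=\psi_0(Y)$ and $W=R(X)S(Y)$.

\begin{definition}[Riemannian cross-covariance]
The cross-covariance of \citet{soto} at $p$ is $\Sigma=\E[UV^\top]$. The cross-covariance based at $\theta=(u,v)$ is
\[
C(\theta)=\E\big[\phi_u(X)\psi_v(Y)^\top\big]-\E[\phi_u(X)]\,\E[\psi_v(Y)]^\top .
\]
\end{definition}

Since $\E U=\E V=0$ (Lemma~\ref{lem:osc}), we have $C(0)=\Sigma$. In Euclidean space $C$ is constant.

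Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ copies of $(X,Y)$, with corresponding vectors $U_i,V_i$. Let $\hat\mu,\hat\nu$ be any measurable choice of sample Fr\'echet means, and let $\hat\theta=(\hat u,\hat v)$ be their coordinates. These exist for all large $n$ by Lemma~\ref{lem:mean}. The estimator is
\[
\hS=\frac1n\sum_{i=1}^n\hat U_i\hat V_i^\top,\qquad \hat U_i=\phi_{\hat u}(X_i),\quad \hat V_i=\psi_{\hat v}(Y_i).
\]

\subsection{Consistency and Asymptotic Normality}\label{ss:asymp}

\begin{assumption}[Regularity conditions]
Each result uses only those of the following conditions that it names.
\begin{enumerate}[label=(B\arabic*)]
\item $X$ and $Y$ have finite second moments and unique Fr\'echet means.
\item $\E W^2<\infty$, and $W_*=W\mathbf 1\{(X,Y)\notin\G\}$ belongs to $L^q$ for some $q\in(2,\infty]$. Here $\G\subset\M\times\M$ is a Borel set, possibly empty, with the following property. For some $L<\infty$ and all $(x,y)\in\G$, the maps $u\mapsto\phi_u(x)$ and $v\mapsto\psi_v(y)$ have Lipschitz constants $LR(x)$ and $LS(y)$ on a fixed neighborhood of $0$. We put $\beta=\frac12-\frac1q$.
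\item There are positive definite matrices $H_X,H_Y$ such that
\[
\E f_X(u)=\E f_X(0)+\tfrac12u^\top H_Xu+o(|u|^2),\qquad
\E\tilde f_Y(v)=\E\tilde f_Y(0)+\tfrac12v^\top H_Yv+o(|v|^2).
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:B2}
With $\G=\emptyset$, condition (B2) only asks for a moment of $W$ of some order above two. It holds with $q=\infty$ in each of these cases:
\begin{enumerate}
\item the law has bounded support, as every law on a compact manifold does;
\item $\M$ is a Hadamard manifold and $\E W^2<\infty$. One takes $\G=\M\times\M$, by convexity of the squared distance and Lemma~\ref{lem:semi};
\item (A1)--(A6) hold with $\delta=0$. One takes $\G=\mathcal U\times\mathcal U$.
\end{enumerate}
\end{remark}

We need two known facts about the means.

\begin{lemma}[Sample Fr\'echet means (\citealp{bp03}, Thm.~2.3; \citealp{vdv}, Thm.~5.23)]\label{lem:mean}
Under (B1), $\hat\mu\to\mu$ and $\hat\nu\to\nu$ almost surely. Under (B1) and (B3),
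\[
\sqrt n\,\hat\theta=\frac1{\sqrt n}\sum_{i=1}^n\big(H_X^{-1}U_i,\;H_Y^{-1}V_i\big)+o_p(1).
\]
\end{lemma}

\begin{theorem}[Strong consistency]\label{thm:cons}
Under (B1), $\hS\to\Sigma$ almost surely.
\end{theorem}

The next lemma replaces the Taylor expansion of the logarithm. It says that, to order $n^{-1/2}$, estimating the means affects $\hS$ only through the deterministic function $C$.

\begin{lemma}[Asymptotic linear representation]\label{lem:rep}
Assume (B1) and (B2). Then
\begin{equation}\label{eq:rep}
\hS=C(\hat\theta)+\frac1n\sum_{i=1}^n\big(U_iV_i^\top-\Sigma\big)+\mathrm{Rem}_n,\qquad \mathrm{Rem}_n=o_p(n^{-1/2}).
\end{equation}
More precisely, if $|\hat\theta|=O_p(\bar r_n)$ for positive numbers $\bar r_n\to0$, then
\[
\mathrm{Rem}_n=O_p\Big(\bar r_n^{\,\beta}\,n^{-1/2}+(n^{-1}\log n)^{1/2+\beta}\Big).
\]
\end{lemma}

Under (B3) and with $q=\infty$, the remainder is $O_p(n^{-3/4})$. Section~\ref{ss:circle} shows that this order is attained.

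\begin{theorem}[Asymptotic normality with random centering]\label{thm:universal}
Under (B1) and (B2),
\[
\sqrt n\,\vecc\big(\hS-C(\hat\theta)\big)\dto\Normal(0,\Xi_0),\qquad \Xi_0=\Var\big(\vecc(UV^\top)\big),
\]
and the sample covariance of the vectors $\vecc(\hat U_i\hat V_i^\top)$ converges to $\Xi_0$ almost surely. In particular, if $X$ and $Y$ are independent, then $\sqrt n\,\vecc(\hS)\dto\Normal(0,\Var V\otimes\Var U)$, however slowly the means converge.
\end{theorem}

The centering $C(\hat\theta)$ is the cross-covariance of a new observation in the tangent coordinates fitted to the sample. On compact manifolds it is estimated at the parametric rate uniformly over all laws, even those whose means are not unique. Norms of matrices and tensors are Frobenius norms.

\begin{proposition}[Distribution-free bound]\label{prop:free}
If $\M$ is compact, there is $c_\M<\infty$ such that for every law of $(X,Y)$, every $n$ and every $t\ge1$, with probability at least $1-e^{-t}$,
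\[
\Big\|\frac1n\sum_{i=1}^n\log_{\hat\mu}X_i\otimes\log_{\hat\nu}Y_i-\Cov(\log_mX,\log_{m'}Y)\big|_{(m,m')=(\hat\mu,\hat\nu)}\Big\|\le c_\M\sqrt{t/n}.
\]
\end{proposition}

We now center at $\Sigma$. Let $(Z,G)$ be a centered Gaussian pair with the covariance of $\big((H_X^{-1}U,H_Y^{-1}V),\,UV^\top\big)$. Write $Z=(Z_1,Z_2)$ and let $\mathcal Z\subset\R^{2d}$ be the support of $Z$, a linear subspace.

\begin{theorem}[$\sqrt n$-asymptotic normality]\label{thm:clt}
Assume (B1)--(B3).
\begin{enumerate}[label=(\roman*)]
\item If $C$ is differentiable at $0$ with derivative $\dot C$, then
\begin{equation}\label{eq:IF}
\sqrt n(\hS-\Sigma)=\frac1{\sqrt n}\sum_{i=1}^n\IF_i+o_p(1),\qquad
\IF_i=U_iV_i^\top-\Sigma+\dot C\big(H_X^{-1}U_i,H_Y^{-1}V_i\big).
\end{equation}
Hence $\sqrt n\,\vecc(\hS-\Sigma)\dto\Normal(0,\Xi)$ with $\Xi=\Var(\vecc\IF_1)$.
\item Let $q=\infty$. Then $\sqrt n(\hS-\Sigma)=O_p(1)$. The pair $\sqrt n(\hat\theta,\hS-\Sigma)$ converges in distribution if and only if
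\[
D(h)=\lim_{t\downarrow0}\frac{C(th)-C(0)}{t}
\]
exists for every $h\in\mathcal Z$. The limit is then $(Z,\,G+D(Z))$. It is Gaussian if and only if $D$ is linear on $\mathcal Z$.
\end{enumerate}
\end{theorem}

Under (A1)--(A6) with $\delta=0$, the function $C$ is differentiable by dominated convergence. Part (i) therefore contains the theorem of \citet{soto}. The form of the limit in (ii) is familiar from the delta method for directionally differentiable maps; see \citet{fs}.

\begin{corollary}[Scalar covariance and correlation]\label{cor:scalar}
Suppose that (B1), (B3) and \eqref{eq:IF} hold, and $\E W^2<\infty$. Then the following are $\sqrt n$-asymptotically normal around their population values:
\begin{enumerate}
\item the scalar covariance $\tr\hS$;
\item its footpoint-free version $\frac1n\sum_i\langle\Gamma_{\hat\mu}^{\hat\nu}\log_{\hat\mu}X_i,\log_{\hat\nu}Y_i\rangle$, provided $\nu\notin\Cut(\mu)$;
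\item the corresponding correlations, provided $X$ and $Y$ are nonconstant and have finite fourth moments.
\end{enumerate}
\end{corollary}

\subsection{The Role of the Cut Locus}\label{ss:cut}
Without cleave points, the distribution may behave arbitrarily near the cut locus.

\begin{theorem}[Manifolds without cleave points]\label{thm:nocleave}
Suppose that $\M$ has no cleave points and that (B1) holds. Then the Hessians $\nabla^2f_X(0)$ and $\nabla^2\tilde f_Y(0)$ exist almost surely and are integrable. Suppose that their expectations $H_X,H_Y$ are invertible and that
\begin{equation}\label{eq:mom}
\E\Big[W^2+S(Y)\,\|\nabla^2f_X(0)\|+R(X)\,\|\nabla^2\tilde f_Y(0)\|\Big]<\infty .
\end{equation}
Then (B3) holds, and so do \eqref{eq:IF} and the resulting normal limit, with
\begin{equation}\label{eq:classical}
\dot C(u,v)=\E\big[(\dot\phi(X)u)V^\top\big]+\E\big[U(\dot\psi(Y)v)^\top\big].
\end{equation}
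Here $\dot\phi(x)$ and $\dot\psi(y)$ are the derivatives of $\phi_u(x)$ and $\psi_v(y)$ at $0$. Condition \eqref{eq:mom} is automatic if (B2) holds with $q=\infty$, in particular for bounded supports.
\end{theorem}

After vectorization, \eqref{eq:IF} with \eqref{eq:classical} is the influence function of \citet{soto}. The geometric hypothesis cannot be weakened.

\begin{theorem}[Manifolds with cleave points]\label{thm:converse}
Suppose that $\mu\in\M$ has a cleave point. Then there is a law of bounded support with the following properties. Both Fr\'echet means are unique and equal to $\mu=p$. Both Fr\'echet functions are smooth near $\mu$, with positive definite Hessians. Nevertheless $\sqrt n\,\tr(\hS-\Sigma)$ converges to a law with strictly negative mean. The probability that $X$ or $Y$ leaves a given neighborhood of $\mu$ can be made arbitrarily small.
\end{theorem}

Thus $\sqrt n(\hS-\Sigma)$ has a centered normal limit for all boundedly supported laws satisfying (B1) and (B3) \emph{if and only if} $\M$ has no cleave points.

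On the remaining manifolds, a continuous density restores normality, but the variance changes. For $x\in\Cl(\mu)$, parametrize the two minimizing geodesics from $\mu$ by $[0,1]$. Let $J(x)\in\R^d$ be the difference of their initial velocities, transported to $p$. Let $\kappa(x)>0$ be the norm of the difference of their final velocities. Define a matrix-valued measure on $\M$ by
\[
\mathfrak D_\mu=\dot\phi\;\mathrm{vol}\big|_{\M\setminus\Cut(\mu)}+\frac{JJ^\top}{\kappa}\,\Haus\big|_{\Cl(\mu)},
\]
and define $\mathfrak D_\nu$ likewise. Appendix~\ref{app:cut} shows that both are locally finite.

\begin{theorem}[Continuous densities]\label{thm:density}
Let $\M$ be arbitrary. Assume (B1), and let $(X,Y)$ have a continuous, compactly supported density $\varrho$ with marginals $\varrho_X,\varrho_Y$. Put
\[
a(x)=\int\psi_0(y)\varrho(x,y)\dvol(y),\qquad \tilde a(y)=\int\phi_0(x)\varrho(x,y)\dvol(x).
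\]
Then $C$ is differentiable at $0$, with
\[
\dot C(u,v)=\int\big(\mathfrak D_\mu(\diff x)\,u\big)\,a(x)^\top+\int\tilde a(y)\,\big(\mathfrak D_\nu(\diff y)\,v\big)^\top .
\]
If $H_X=-\int\varrho_X\,\diff\mathfrak D_\mu$ and $H_Y=-\int\varrho_Y\,\diff\mathfrak D_\nu$ are invertible, then (B3), \eqref{eq:IF} and the resulting normal limit hold.
\end{theorem}

The surface term in $H_X$ and $H_Y$ is the one found by \citet{hlw}. The surface term in $\dot C$ is a further correction, specific to the cross-covariance.

\begin{remark}[Inference]
Theorem~\ref{thm:universal} gives Wald regions for $C(\hat\theta)$, and tests of independence, without estimating a Hessian. For linear functionals of $\Sigma$, subsampling \citep{pr} consistently estimates the limit law whenever one exists at rate $\sqrt n$. It needs no description of the cut locus.
\end{remark}

\section{Examples}

\subsection{Sphere}
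For $d\ge2$ the sphere $\mathbb S^d$ has no cleave points. With $\ell=\dist(\mu,X)$ and $e=U/\ell$,
\[
H_X=\E\big[ee^\top+\ell\cot\ell\,(I-ee^\top)\big],
\]
where the integrand is $I$ when $\ell=0$. By Theorem~\ref{thm:nocleave} this expectation always exists, and $\hS$ is asymptotically normal for every joint law with unique means and invertible $H_X,H_Y$. The law may be singular, and its atoms may accumulate at the antipodes. Taking $Y=X$ covers the covariance of \citet{pennec}.

\subsection{Symmetric Positive Definite Matrices}
With the affine invariant metric, this space is a Hadamard manifold. Means are unique and $H_X,H_Y\succeq I$. By Remark~\ref{rem:B2} and Theorem~\ref{thm:nocleave}, $\hS$ is asymptotically normal as soon as $\E|U|^2$, $\E|V|^2$ and $\E|U|^2|V|^2$ are finite. These are the usual Euclidean conditions.

\subsection{Kendall's Shape Space}
The space of planar shapes with $k$ landmarks is $\mathbb CP^{k-2}$ \citep{kendall}, a compact simply connected symmetric space. As on the sphere, unique means and invertible Hessians are the only requirements.

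\subsection{Circle}\label{ss:circle}
On $\R/2\pi\mathbb Z$ take $\mu=\nu=p=0$ and represent points in $(-\pi,\pi]$. The antipode is a cleave point, and $\mathfrak D_\mu$ is a point mass $2\pi$ at $\pi$ minus Lebesgue measure. For a continuous density, Theorem~\ref{thm:density} gives
\[
\IF=XY-\Sigma+\frac{2\pi a(\pi)}{1-2\pi\varrho_X(\pi)}\,X+\frac{2\pi\tilde a(\pi)}{1-2\pi\varrho_Y(\pi)}\,Y .
\]
Formula \eqref{eq:classical} would omit the last two terms.

\emph{A skew-normal limit.} Let $X$ be uniform with probability $\delta\in(0,1)$ and equal to $0$ otherwise, and let $Y=X/4$. Up to constants, the Fr\'echet functions on $(-1,1)$ are $(1-\delta)u^2/2$ and $v^2/2$. So (A1)--(A6) hold with this $\delta$ and $\mathcal U=(-1,1)$. For almost every $x$, and for $x=0$,
\[
\phi_u(x)=x-u+j_u(x),\qquad j_u(x)=2\pi\big(\mathbf 1\{x<u-\pi\}-\mathbf 1\{x>u+\pi\}\big).
\]
Therefore $C(u,v)=\Sigma+\E[Yj_u(X)]=\Sigma-\frac\delta4(\pi|u|-u^2/2)$, and Theorem~\ref{thm:clt} yields
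\[
\sqrt n(\hS-\Sigma)\dto G-\tfrac{\pi\delta}{4}|Z_1| .
\]
The normal variables $G$ and $Z_1$ are nondegenerate, and independent because $\E X^3=0$. The limit is skew-normal.

\emph{The remainder is sharp.} In the same example, $\mathrm{Rem}_n=n^{-3/4}B_n(\sqrt n\hat u)+O_p(n^{-1})$, where
\[
B_n(h)=n^{-1/4}\sum_{i=1}^n\Big(Y_i\,j_{h/\sqrt n}(X_i)-\E\big[Yj_{h/\sqrt n}(X)\big]\Big).
\]
This is a local empirical process indexed by intervals. By \citet[Theorem 19.28]{vdv} it converges on compact sets to a two-sided Brownian motion with variance $\delta\pi^3|h|/8$. Its covariance with $n^{-1/2}\sum X_i$ is $O(n^{-1/4})$, so the limit is independent of $Z_1$. Hence $n^{3/4}\mathrm{Rem}_n$ has a nondegenerate limit.

\emph{Fourth moments do not ensure the rate $\sqrt n$.} On the cylinder $\mathbb S^1\times\R$, consider the points $(X,0)$ and $(0,(\pi-|X|)^{-1/5})$, with $X$ as above. Conditions (B1)--(B3) hold with $q=4$. One entry of $C(\theta)-\Sigma$ equals $\frac54\delta\,\mathrm{sign}(u)|u|^{4/5}+O(|u|)$. By Lemma~\ref{lem:rep}, $\hS-\Sigma$ has exact order $n^{-2/5}$. So the hypothesis $q=\infty$ cannot simply be dropped from Theorem~\ref{thm:clt}(ii).

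\section{Discussion}
The error of the Riemannian cross-covariance estimator has two parts. The first is the sampling error of an average, which is Gaussian on every complete manifold. The second is the change in the population cross-covariance caused by moving the base points, and all nonstandard behavior comes from it. Conjugate cut points are harmless, because the minimality of the mean already forces little mass to lie near them. Cleave points can change the variance, the shape of the limit, and, for unbounded data, the rate.

Two questions remain. We do not know whether Theorem~\ref{thm:universal} holds with (B2) weakened to $\E W^2<\infty$. When the means are not unique, Proposition~\ref{prop:free} gives a rate, but we have not identified a limit law.

\appendix

\section{Riemannian Geometry}\label{app:geom}
We write $\lambda h=\int h\,\diff\lambda$, and $c$ denotes a constant that may change from line to line. In this appendix $\mu$ is any point with $p\notin\Cut(\mu)$. Every statement has a counterpart at $\nu$, marked with a tilde.

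\begin{proof}[Proof of Proposition~\ref{prop:cleave}]
A minimizing geodesic to a cleave point stops minimizing there, before any conjugate point. Conversely, suppose that $\exp_m\xi$ is the cut point along $t\mapsto\exp_m(t\xi)$ and is not conjugate along it. Then $\exp_m$ is a diffeomorphism near $\xi$. The cut time is continuous, so the part of the tangent cut locus near $\xi$ projects radially onto a neighborhood in the unit sphere. This part therefore has positive $\Haus$ measure, and so does its image in $\Cut(m)$. By \eqref{eq:null}, the image contains a cleave point.
\end{proof}

Fix $\iota\in(0,1]$ so small that the following hold. The chart $m(u)$ is a diffeomorphism, and $\Gamma_{m(u)}^p$ is smooth, near $\{|u|\le2\iota\}$. The function $f_z(u)$ is smooth in $(u,z)$, with $\nabla^2f_z(u)\succeq I/2$, near $\{|u|\le\iota,\ \dist(\mu,z)\le2\iota\}$. Put
\[
T(u)=\Gamma_{m(u)}^p\,\big(\diff m(u)^*\big)^{-1},
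\]
a smooth invertible matrix with $T(0)=I$. The next lemma is a form of the standard semiconcavity of the squared distance; compare \citet[Lemma 3.1]{lh}.

\begin{lemma}\label{lem:semi}
There is $K<\infty$ such that for all $x\in\M$ and $|u|,|u'|\le\iota$,
\begin{equation}\label{eq:semi}
f_x(u')\le f_x(u)-\big(T(u)^{-1}\phi_u(x)\big)\cdot(u'-u)+KR(x)|u'-u|^2 .
\end{equation}
Consequently $k_x(u)=KR(x)|u|^2-f_x(u)$ is convex, and $2KR(x)u+T(u)^{-1}\phi_u(x)$ is a subgradient of $k_x$ at $u$.
\end{lemma}

\begin{proof}
Let $\xi=\log_{m(u)}x$, $\ell=|\xi|$, $\tau\in(0,1]$ and $z=\exp_{m(u)}(\tau\xi)$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:split}
f_x(u')\le\tau^{-1}f_z(u')+\tfrac12(1-\tau)\ell^2,\qquad\text{with equality at }u'=u .
\end{equation}
Take $\tau=\iota/(\iota+\ell)$. Then $\dist(\mu,z)\le2\iota$ and $\tau^{-1}\le2R(x)/\iota$. Also $\nabla f_z(u)=-\tau\,\diff m(u)^*\xi=-\tau T(u)^{-1}\phi_u(x)$. Taylor's formula for $f_z$ now gives \eqref{eq:semi}. That inequality says that $k_x$ has a supporting affine function, with the stated slope, at every point.
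\end{proof}

Let $\Delta_\sigma h(u)=\sum_{j=1}^d\big(h(u+\sigma e_j)+h(u-\sigma e_j)-2h(u)\big)$ and $r_*=\iota/(1+2\sqrt d)$. For $|u|\le r_*$ and $0<r\le r_*$ define
\begin{equation}\label{eq:omega}
\omega_{u,r}(x)=rR(x)+r^{-1}\Delta_{\sigma}k_x(u)=(1+8d^2K)\,rR(x)-r^{-1}\Delta_\sigma f_x(u),\qquad\sigma=2\sqrt d\,r .
\end{equation}
This function is nonnegative because $k_x$ is convex.

\begin{lemma}\label{lem:osc}
Let $|u|\le r_*$ and $0<r\le r_*$.
\begin{enumerate}[label=(\alph*)]
\item Any two subgradients of $k_x$ at points of $\bar B(u,r)$ differ by at most $2\omega_{u,r}(x)$. Moreover $|\phi_{u'}(x)-\phi_u(x)|\le c\,\omega_{u,r}(x)$ for $u'\in\bar B(u,r)$.
\item Let $\lambda$ be a probability measure with finite second moment that has a Fr\'echet mean $m(u^*)$ with $|u^*-u|\le r$. Put $F(\cdot)=\int f_x(\cdot)\,\lambda(\diff x)$. Then
\[
\lambda\phi_{u^*}=0,\qquad F(u)-F(u^*)\le2Kr^2\lambda R,\qquad \lambda\omega_{u,r}\le c\,r\,\lambda R .
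\]
\end{enumerate}
The constant $c$ does not depend on $x,u,r,\lambda$.
\end{lemma}

\begin{proof}
(a) Let $b$ be a subgradient at $u$, and put $k(h)=k_x(u+h)-k_x(u)-b\cdot h\ge0$. The convex hull of the points $\pm\sigma e_j$ contains $\bar B(0,2r)$. On this ball, therefore, $k\le\max_{j,\pm}k(\pm\sigma e_j)\le\Delta_\sigma k_x(u)$. Let $b'$ be a subgradient at $u+h$, with $|h|\le r$. For every unit vector $e$,
\[
r(b'-b)\cdot e\le k(h+re)-k(h)\le\Delta_\sigma k_x(u).
\]
So $|b'-b|\le\omega_{u,r}(x)$. The bound on $\phi$ follows from Lemma~\ref{lem:semi}, since $T$ is smooth, $|\phi_u|\le R$ and $rR\le\omega_{u,r}$.

(b) Integrate \eqref{eq:semi}, based at $u^*$, against $\lambda$. Since $u^*$ is an interior minimum of $F$, the linear term vanishes. This gives $\lambda\phi_{u^*}=0$ and the bound on $F(u)-F(u^*)$. Using minimality again,
\[
\Delta_\sigma F(u)\ge-2d\big(F(u)-F(u^*)\big)\ge-4dKr^2\lambda R .
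\]
Insert this in \eqref{eq:omega}.
\end{proof}

\section{Consistency and Asymptotic Normality Proofs}\label{app:asymp}
Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical measure. We regard $W,W_*$ as functions of $(x,y)$. Define
\[
g_\theta(x,y)=\begin{pmatrix}1\\ \phi_u(x)\end{pmatrix}\begin{pmatrix}1\\ \psi_v(y)\end{pmatrix}^{\!\top},\qquad
w_{\theta,r}(x,y)=\min\{1,\ \omega_{u,r}(x)+\tilde\omega_{v,r}(y)\}.
\]
Decrease $r_*$ so that it serves at both $\mu$ and $\nu$, and so that the Lipschitz bounds in (B2), when assumed, hold on $\bar B(0,2r_*)$. We have $\|g_\theta\|\le2W$ and
\begin{equation}\label{eq:prod}
\|g_{\theta'}-g_\theta\|\le2S\,|\phi_{u'}-\phi_u|+2R\,|\psi_{v'}-\psi_v| .
\end{equation}
For $|\theta|\le r_*$ and $|\theta'-\theta|\le r\le r_*$, Lemma~\ref{lem:osc}(a) therefore gives
\begin{align}
\|g_{\theta'}-g_\theta\|&\le c\,Ww_{\theta,r},\label{eq:br1}\\
\|g_{\theta'}-g_\theta\|&\le c\,b_{\theta,r},\qquad b_{\theta,r}=rW+W_*w_{\theta,r}.\label{eq:br2}
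\end{align}
The second bound uses the Lipschitz condition on $\G$ and \eqref{eq:br1} off $\G$. Under (B1), Lemma~\ref{lem:osc}(b) with $u=u^*=0$ gives
\begin{equation}\label{eq:pop}
P\omega_{0,r}+P\tilde\omega_{0,r}\le c\,r .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Consistency is the cited theorem, which applies because closed bounded subsets of $\M$ are compact. Theorem~5.23 of \citet{vdv} gives the expansion of a consistent minimizer under three conditions. The criterion must be locally Lipschitz with a square integrable constant, here $cR(X)$. Its expectation must have a nonsingular second-order expansion, which is (B3). Finally, it must be almost surely differentiable at $0$. By Lemma~\ref{lem:osc}(a) and \eqref{eq:pop}, the subdifferential of $k_X$ at $0$ is almost surely a single point. So this condition holds, with $\nabla f_X(0)=-U$. The same applies to $Y$.
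\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By Cauchy--Schwarz, $PW<\infty$. For each fixed $r$, Lemma~\ref{lem:mean}, \eqref{eq:br1} and the strong law give
\[
\limsup_nP_n\|g_{\hat\theta}-g_0\|\le c\,P(Ww_{0,r})\quad\text{almost surely.}
\]
By \eqref{eq:pop}, $w_{0,r}\to0$ in probability as $r\to0$. The right side therefore tends to $0$ by dominated convergence. Finally, $P_ng_0\to Pg_0$ almost surely.
\end{proof}

The next lemma is the main estimate. It does not bound the empirical process uniformly in $\theta$. The brackets $b_{\theta,r}$ are small only near minimizers, and the proof uses only brackets that contain $\hat\theta$. The centers $\mu,\nu$ of the charts need not be population means here.

\begin{lemma}\label{lem:chain}
Assume (B2), and let $B\ge\|W\|_{L^2(P)}+\|W_*\|_{L^q(P)}$. Let $\mathcal E_n$ be the event that the same inequality holds for $P_n$. Fix $0<\bar r\le r_*/2$ and $t\ge1$. Outside an event of probability at most $e^{-t}$, the following holds. If $\mathcal E_n$ occurs and the sample means have coordinates $|\hat\theta|\le\bar r$, then
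\[
\big\|(P_n-P)(g_{\hat\theta}-g_0)\big\|\le c\,\bar r^{\,\beta}\sqrt{\frac tn}+c\Big(\frac{t+\log n}{n}\Big)^{1/2+\beta}.
\]
The constant $c$ depends only on $\M,\mu,\nu,p,L,q,B$.
\end{lemma}

\begin{proof}
\emph{Step 1: three inequalities.} For $\lambda=P$, and for $\lambda=P_n$ on $\mathcal E_n$, H\"older's inequality and $0\le w_{\theta,r}\le1$ give
\begin{equation}\label{eq:holder}
\|b_{\theta,r}\|_{L^2(\lambda)}\le B\big(r+(\lambda w_{\theta,r})^\beta\big),\qquad
\lambda b_{\theta,r}\le B\big(r+(\lambda w_{\theta,r})^{1/2+\beta}\big).
\end{equation}
Now fix a function $w$ with values in $[0,1]$, a function $h\in L^2(P)$, and numbers $s,\alpha>0$. Each of the following fails with probability at most $e^{-s}$:
\begin{align}
Pw&\le2P_nw+2s/n,\label{eq:low}\\
(P_n-P)h&\le\tfrac\alpha2\,(P_nh^2+Ph^2)+s/(n\alpha).\label{eq:self}
\end{align}
Indeed, $e^{-z}\le1-z/2$ on $[0,1]$ gives $\E e^{-nP_nw}\le e^{-nPw/2}$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ on $\R$, used in this way by \citet{bt}, gives
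\[
\E\exp\big(n\alpha P_nh-\tfrac12n\alpha^2P_nh^2\big)\le\exp\big(n\alpha Ph+\tfrac12n\alpha^2Ph^2\big).
\]
Apply Markov's inequality in both cases.

\emph{Step 2: a union bound.} For $k\ge0$ put
\[
r_k=2^{-k}\bar r,\qquad t_k=t+c_0(k+1),\qquad \alpha_k=r_k^{-\beta}\sqrt{t_k/n}.
\]
Let $\Theta_k$ be an $r_k$-net in $\bar B(0,\bar r)\subset\R^{2d}$, with $\Theta_0=\{0\}$ and $|\Theta_k|\le5^{2dk}$. For every $k$, $\theta\in\Theta_k$ and $\theta'\in\Theta_{k+1}$, take $s=t_k$. Require \eqref{eq:low} for $w=w_{\theta,2r_k}$. Require \eqref{eq:self}, with $\alpha=\alpha_k$, for every entry $h$ of $\pm(g_{\theta'}-g_\theta)$. If $c_0$ is large in terms of $d$, the total probability of failure is at most
\[
\sum_{k\ge0}\big(|\Theta_k|+2(d+1)^2|\Theta_k||\Theta_{k+1}|\big)e^{-t_k}\le e^{-t}.
\]
Suppose that all these inequalities hold, that $\mathcal E_n$ occurs, and that $|\hat\theta|\le\bar r$.

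\emph{Step 3: the brackets around $\hat\theta$ are small.} Choose $\theta_k\in\Theta_k$ with $|\theta_k-\hat\theta|\le r_k$. Write $w_k=w_{\theta_k,2r_k}$ and $b_k=b_{\theta_k,2r_k}$. Apply Lemma~\ref{lem:osc}(b) to the two \emph{empirical} marginals, and then apply \eqref{eq:low}. This gives
\begin{equation}\label{eq:small}
P_nw_k\le c\,r_k,\qquad Pw_k\le c\max\{r_k,\,t_k/n\}.
\end{equation}

\emph{Step 4: summation.} Let $N$ be the first $k\ge0$ with $r_k\le t_k/n$. Then $N\le\lceil\log_2n\rceil$, so $t_N\le c(t+\log n)$. Let $k<N$. Since $|\theta_{k+1}-\theta_k|\le2r_k$, we have $\|g_{\theta_{k+1}}-g_{\theta_k}\|\le c\,b_k$. By \eqref{eq:holder} and \eqref{eq:small}, $(P_n+P)b_k^2\le c\,r_k^{2\beta}$. Hence \eqref{eq:self} yields
\[
\sum_{k<N}\big\|(P_n-P)(g_{\theta_{k+1}}-g_{\theta_k})\big\|\le c\sum_{k\ge0}r_k^\beta\sqrt{t_k/n}\le c\,\bar r^{\,\beta}\sqrt{t/n}.
\]
For the last link, $r_N\le\min\{1,t_N/n\}$. So \eqref{eq:br2}, \eqref{eq:holder} and \eqref{eq:small} give
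\[
\big\|(P_n-P)(g_{\hat\theta}-g_{\theta_N})\big\|\le c\,(P_n+P)b_N\le c\,(t_N/n)^{1/2+\beta}.
\]
Since $\theta_0=0$, adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Since $\hat\theta\to0$ in probability, some sequence $\bar r_n$ as in the statement exists. Let $\epsilon_n$ be the claimed order of the remainder; it is $o(n^{-1/2})$. Take $B=1+\|W\|_{L^2(P)}+\|W_*\|_{L^q(P)}$, so that $\mathcal E_n$ has probability tending to one. Lemma~\ref{lem:chain}, with $\bar r=A\bar r_n$ and large fixed $A$ and $t$, shows that $(P_n-P)(g_{\hat\theta}-g_0)=O_p(\epsilon_n)$. By definition,
\[
\mathrm{Rem}_n=(P_n-P)\big(\phi_{\hat u}\psi_{\hat v}^\top-\phi_0\psi_0^\top\big)+(P\phi_{\hat u})(P\psi_{\hat v})^\top .
\]
The first term is $O_p(\epsilon_n)$. Lemma~\ref{lem:osc}(b) gives $P_n\phi_{\hat u}=P\phi_0=0$, so
\[
P\phi_{\hat u}=-P_n\phi_0-(P_n-P)(\phi_{\hat u}-\phi_0)=O_p(n^{-1/2}).
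\]
The same holds for $\psi$, so the second term is $O_p(n^{-1})=O_p(\epsilon_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Apply the multivariate central limit theorem in \eqref{eq:rep}. The proof of Theorem~\ref{thm:cons}, with $W^2$ in place of $W$, gives $P_n\|g_{\hat\theta}-g_0\|^2\to0$ almost surely. This implies consistency of the sample covariance. Under independence, $C\equiv0$ and $\vecc(UV^\top)=V\otimes U$ has covariance $\Var V\otimes\Var U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The left side is bounded, so we may assume $t\le n$. For each pair of centers $(\mu,\nu)$, choose $p$ outside both cut loci. Finitely many of the resulting coordinate balls $\{|\theta|<r_*/2\}$ cover $\M\times\M$. In each ball apply Lemma~\ref{lem:chain} with $\G=\emptyset$, $q=\infty$ and $B=2(1+\operatorname{diam}\M)^2$, and apply Hoeffding's inequality to $g_0$. Increase $t$ by a constant to allow for the union bound. With probability at least $1-e^{-t}$ we obtain $\|(P_n-P)g_{\hat\theta}\|\le c\sqrt{t/n}$ in a chart containing the sample means. Parallel transport is an isometry, so the quantity to be bounded is the norm of
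\[
(P_n-P)(\phi_{\hat u}\psi_{\hat v}^\top)-\big((P_n-P)\phi_{\hat u}\big)(P\psi_{\hat v})^\top .
\]
The claim follows because $|\psi_{\hat v}|\le\operatorname{diam}\M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $D_t(h)=(C(th)-C(0))/t$, $Z_n=\sqrt n\hat\theta$ and $G_n=n^{-1/2}\sum_i(U_iV_i^\top-\Sigma)$. By Lemmas~\ref{lem:mean} and~\ref{lem:rep},
\begin{equation}\label{eq:delta}
\sqrt n(\hS-\Sigma)=G_n+D_{1/\sqrt n}(Z_n)+o_p(1),\qquad (Z_n,G_n)\dto(Z,G).
\end{equation}
Part (i) follows from this and the expansion of $Z_n$.

Let $q=\infty$. By \eqref{eq:br2} and \eqref{eq:pop}, $\|P(g_\theta-g_0)\|\le c|\theta|$. Thus $C(\theta)=P(\phi_u\psi_v^\top)+O(|\theta|^2)$ and $\|D_t(h)\|\le c|h|$ for $|th|\le r_*$. This proves tightness.

Fix $A$ and $\epsilon>0$, and let $r=t\epsilon$ and $\sigma=2\sqrt d\,r$. By (B3), uniformly for $|u|\le At$ as $t\downarrow0$,
\[
\E\,\Delta_\sigma f_X(u)=\sigma^2\tr H_X+o(t^2).
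\]
So \eqref{eq:omega} gives $P\omega_{u,r}\le c\,t\epsilon+o(t)$, and likewise for $\tilde\omega$. By \eqref{eq:br2},
\begin{equation}\label{eq:equi}
\limsup_{t\downarrow0}\ \sup\big\{\|D_t(h)-D_t(h')\|:\ |h|,|h'|\le A,\ |h-h'|\le\epsilon\big\}\le c\,\epsilon .
\end{equation}
By the diagonal argument of Arzel\`a--Ascoli, every subsequence of $D_{1/\sqrt n}$ has a further subsequence that converges locally uniformly. Its limit $D^*$ is Lipschitz, with $D^*(0)=0$. Along it, \eqref{eq:delta} shows that $\sqrt n(\hat\theta,\hS-\Sigma)\dto(Z,G+D^*(Z))$.

This law depends only on the restriction of $D^*$ to $\mathcal Z$. It also determines that restriction, because $D^*$ is continuous and
\[
\E[G+D^*(Z)\mid Z]=\E[G\mid Z]+D^*(Z).
\]
Hence the full sequence converges in law if and only if $D_{1/\sqrt n}(h)$ converges for each $h\in\mathcal Z$. For $(n+1)^{-1/2}\le t\le n^{-1/2}$ we have $D_t(h)=D_{1/\sqrt n}(sh)/s$ with $s=t\sqrt n\to1$. By \eqref{eq:equi}, this convergence is therefore equivalent to the existence of $D(h)$.

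If $D$ is linear on $\mathcal Z$, the limit is Gaussian. If the limit is Gaussian, both conditional expectations in the last display are affine in $Z$. Then $D$ is affine on $\mathcal Z$, and linear because $D(0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
The pair $(\hat\theta,\hS)$ is asymptotically linear. The footpoint-free version equals $\tr(O(\hat\theta)\hS)$, where $O(\theta)=\Gamma_{\tilde m(v)}^p\Gamma_{m(u)}^{\tilde m(v)}\Gamma_p^{m(u)}$ is smooth near $0$. By Lemma~\ref{lem:osc}(b), the sample Fr\'echet variance of $X$ differs from $\frac1n\sum_i|U_i|^2$ by at most $4K|\hat u|^2P_nR=O_p(n^{-1})$. The same holds for $Y$. The delta method gives all three statements.
\end{proof}

\section{Cut Locus Proofs}\label{app:cut}

\begin{proof}[Proof of Theorem~\ref{thm:nocleave}]
\emph{Step 1: the Hessian at $\mu$ controls the oscillation.} For $x\notin\Cut(\mu)$ put $\Lambda(x)=R(x)+\|\nabla^2f_x(0)\|$. We claim that
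\begin{equation}\label{eq:dom}
\omega_{0,r}(x)\le c\,r\,\Lambda(x)\qquad\text{for all }0<r\le r_* .
\end{equation}
This includes radii for which $B(\mu,r)$ meets $\Cut(x)$. The case $x=\mu$ is trivial. Otherwise let $\gamma$ be the unit speed minimizing geodesic from $x$ to $\mu=\gamma(\ell)$. Let $\epsilon(x)=\epsilon\in(0,\iota]$ be maximal such that $\gamma$ minimizes on $[0,\ell+\epsilon]$, and put $z=\gamma(\ell+\epsilon)$. For every $m\in\M$,
\[
\ell+\epsilon\le\frac{(\dist(x,m)+\dist(m,z))^2}{\ell+\epsilon}\le\frac{\dist^2(x,m)}{\ell}+\frac{\dist^2(m,z)}{\epsilon},
\]
with equality at $m=\mu$. This comparison is familiar from optimal transport \citep{cms}. It shows that $f_x+(\ell/\epsilon)f_z$ is minimal at $0$. Hence $-\Delta_\sigma f_x(0)\le c\,\sigma^2\ell/\epsilon$, and \eqref{eq:omega} gives $\omega_{0,r}(x)\le c\,r(R(x)+\ell/\epsilon)$. This proves \eqref{eq:dom} if $\epsilon=\iota$.

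If $\epsilon<\iota$, then $z$ is the cut point of $x$ along $\gamma$. By Proposition~\ref{prop:cleave} it is the first conjugate point. So there is a Jacobi field $\mathcal J$ that vanishes at $0$ and $\ell+\epsilon$, with $e=\mathcal J(\ell)\ne0$. Identify $T_\mu\M$ with $\R^d$ by $\Gamma_\mu^p$. The Jacobi field formula for the Hessian of the squared distance gives
\[
\nabla^2f_x(0)\,e=\ell\,\mathcal J'(\ell),\qquad \nabla^2f_z(0)\,e=-\epsilon\,\mathcal J'(\ell).
\]
Since $\nabla^2f_z(0)\succeq I/2$, we obtain
\begin{equation}\label{eq:blow}
\|\nabla^2f_x(0)\|\ge\ell/(2\epsilon),
\end{equation}
and \eqref{eq:dom} follows.

\emph{Step 2: integrability.} The argument follows the idea of \citet{lh}, and reproves their theorem in this special case. By \eqref{eq:pop} and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\E\Big[\liminf_{r\downarrow0}\omega_{0,r}(X)/r\Big]<\infty .
\end{equation}
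For $x\notin\Cut(\mu)$ the limit equals $R(x)+4d\tr\big(2KR(x)I-\nabla^2f_x(0)\big)$. The matrix in parentheses is positive semidefinite, so its trace bounds its norm. The limit is therefore at least $\Lambda(x)/c$.

For $x\in\Cut(\mu)$ the limit is infinite. To see this, take a unit speed minimizing geodesic $\gamma$ from $x$ to $\mu=\gamma(\ell)$, and put $x_s=\gamma(s)\notin\Cut(\mu)$ for $0<s<\ell$. As $s\downarrow0$ we have $\epsilon(x_s)\to0$, since otherwise $\gamma$ would minimize from $x$ beyond $\mu$. By \eqref{eq:blow} and the upper bound on the Hessian, $\tr\nabla^2f_{x_s}(0)\to-\infty$. By \eqref{eq:split} with $z=x_s$ and $\tau=1-s/\ell$,
\[
\limsup_{\sigma\downarrow0}\sigma^{-2}\Delta_\sigma f_x(0)\le\tau^{-1}\tr\nabla^2f_{x_s}(0).
\]
Letting $s\downarrow0$ gives $\omega_{0,r}(x)/r\to\infty$. Thus \eqref{eq:fatou} shows that $X\notin\Cut(\mu)$ almost surely and that $\E\Lambda(X)<\infty$.

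\emph{Step 3: the means.} By convexity of $k_x$, Lemma~\ref{lem:osc}(a) and \eqref{eq:dom},
\[
|f_x(u)-f_x(0)-\nabla f_x(0)\cdot u|\le KR(x)|u|^2+2|u|\,\omega_{0,|u|}(x)\le c|u|^2\Lambda(x).
\]
Dominated convergence and $\E U=0$ give the expansion in (B3) with $H_X=\E\nabla^2f_X(0)$. This matrix is positive semidefinite because $0$ is a minimum, and hence positive definite if it is invertible. The same holds for $Y$. So Lemma~\ref{lem:mean} applies.

\emph{Step 4: the estimator.} By \eqref{eq:prod}, Lemma~\ref{lem:osc}(a) and \eqref{eq:dom},
\[
\|g_\theta-g_0\|\le c|\theta|\Lambda_*,\qquad \Lambda_*=S\Lambda+R\tilde\Lambda ,
\]
on the open set $\Omega=(\M\setminus\Cut(\mu))\times(\M\setminus\Cut(\nu))$, which has full probability. By \eqref{eq:mom}, $P\Lambda_*<\infty$. On $\Omega$ the derivative $\dot g$ of $g_\theta$ at $0$ exists and has norm at most $c\Lambda_*$. Dominated convergence shows that $C$ is differentiable at $0$, with derivative \eqref{eq:classical}. Taylor's formula is uniform on each compact $Q\subset\Omega$. So, for all large $n$,
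\[
\big\|P_n(g_{\hat\theta}-g_0-\dot g\,\hat\theta)\big\|\le c_Q|\hat\theta|^2+c|\hat\theta|\,P_n(\Lambda_*\mathbf 1_{Q^c}).
\]
We can make $P(\Lambda_*\mathbf 1_{Q^c})$ arbitrarily small, and $\hat\theta=O_p(n^{-1/2})$. The law of large numbers therefore gives $P_ng_{\hat\theta}=P_ng_0+(P\dot g)\hat\theta+o_p(n^{-1/2})$. Together with Lemma~\ref{lem:mean}, this is \eqref{eq:IF}.

Finally, suppose that (B2) holds with $q=\infty$. On $\G\cap\Omega$, the identity $\nabla f_x(u)=-T(u)^{-1}\phi_u(x)$ gives $\Lambda\le cR$, and similarly $\tilde\Lambda\le cS$. Off $\G$, the functions $R$ and $S$ are essentially bounded. So $\Lambda_*\le c(W+\Lambda+\tilde\Lambda)$ almost surely, and \eqref{eq:mom} follows from Step~2.
\end{proof}

Both remaining theorems use the following local computation. Let $x_0\in\Cl(\mu)$. Minimizing geodesics between points near $\mu$ and points near $x_0$ are close to one of the two that join $\mu$ to $x_0$. By the inverse function theorem, for small $u$ and for $x$ in a neighborhood $\mathcal O$ of $x_0$,
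\[
f_x(u)=\min\{f^+(u,x),f^-(u,x)\},
\]
where $f^\pm$ are smooth. Let $\phi^\pm_u(x)$ be the corresponding smooth branches of $\phi_u(x)$. Put $\Phi=f^+-f^-$, $J=\phi_0^+-\phi_0^-$ and $I_u=\mathbf 1\{\Phi(u,\cdot)<0\}$. The first variation formula gives
\[
\Phi(u,x)=\Phi(0,x)-J(x)\cdot u+O(|u|^2).
\]
It also gives $|\nabla_x\Phi(0,\cdot)|=\kappa$ on $\{\Phi(0,\cdot)=0\}=\Cl(\mu)\cap\mathcal O$. There $J\ne0$ and $\kappa>0$, because the two geodesics are distinct. Almost everywhere on $\mathcal O$,
\begin{equation}\label{eq:jump}
\phi_u-\phi_0=\dot\phi\,u+\big(J+O(|u|)\big)(I_u-I_0)+O(|u|^2).
\end{equation}
Up to a set of volume $O(|u|^2)$, the difference $I_u-I_0$ equals the sign of $J\cdot u$ where $\Phi(0,\cdot)$ lies between $0$ and $J\cdot u$, and vanishes elsewhere. For $\chi\in C_c(\mathcal O)$ the coarea formula therefore gives
\begin{align}
\int\chi\,(I_u-I_0)\dvol&=\int_{\Cl(\mu)}\chi\,\frac{J\cdot u}{\kappa}\,\diff\Haus+o(|u|),\label{eq:co1}\\
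\int\chi\,|I_u-I_0|\dvol&=\int_{\Cl(\mu)}\chi\,\frac{|J\cdot u|}{\kappa}\,\diff\Haus+o(|u|).\label{eq:co2}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $p=\mu$ and $e=J(x_0)/|J(x_0)|$. Shrink $\mathcal O$ so that it stays away from $\mu$, so that $e\cdot J>0$ on it, and so that $\Phi(u,\cdot)$ can serve as a coordinate on it for all small $u$. Let $\varrho$ be a smooth probability density, compactly supported in $\mathcal O$, with $\varrho(x_0)>0$. For small $\delta>0$ put
\[
x_\delta=\exp_\mu\Big(-\frac{\delta}{1-\delta}\int\log_\mu x\;\varrho(x)\dvol(x)\Big)\notin\mathcal O .
\]
Let $X$ equal $x_\delta$ with probability $1-\delta$, and have density $\varrho$ otherwise.

The function $\int f_x(u)\varrho\dvol=\int(f^-+\min\{\Phi,0\})\varrho\dvol$ is smooth near $u=0$, as one sees by using $\Phi(u,\cdot)$ as a coordinate. Hence $F(u)=\E f_X(u)$ is smooth near $0$, and $\nabla F(0)=0$ by the choice of $x_\delta$. On a ball around $\mu$ that does not depend on $\delta$, we have $\nabla^2F\succeq(\frac{1-\delta}2-c\delta)I$. Outside this ball the Fr\'echet function stays bounded away from zero as $\delta\to0$, whereas $F(0)\to0$. So for small $\delta$ the mean is unique and equals $\mu$, and the Hessian is positive definite.

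Let $\zeta=2I_0(X)-1$ when $X\in\mathcal O$. When $X=x_\delta$, let $\zeta$ be a random sign, biased so that $\E\zeta=0$; this is possible for $\delta\le1/2$. Put $Y=\exp_\mu(\eta\zeta e)$ with $\eta>0$ small. Then $Y$ has two equally likely values with midpoint $\mu$. Its unique mean is $\mu$, and its Fr\'echet function is smooth there with positive definite Hessian.

On the support of $Y$ the map $\psi_v$ is smooth in $v$, and $\E|\phi_u(X)-U|=O(|u|)$. Hence
\[
C(\theta)-C(0)=\eta\,\E\big[\zeta(\phi_u(X)-U)\big]e^\top+\E\big[U(\dot\psi(Y)v)^\top\big]+O(|\theta|^2).
\]
On $\mathcal O$ we have $\zeta(I_u-I_0)=-|I_u-I_0|$. So \eqref{eq:jump} and \eqref{eq:co2} show that the one-sided derivative $D$ exists, and that for some linear form $L_0$,
\[
\tr D(u,v)=L_0(u,v)-\delta\eta\int_{\Cl(\mu)}(e\cdot J)\,\frac{|J\cdot u|}{\kappa}\,\varrho\;\diff\Haus .
\]
By Theorem~\ref{thm:clt}(ii), $\sqrt n\,\tr(\hS-\Sigma)\dto\tr G+\tr D(Z)$. The law of $U$ has an absolutely continuous component, so $Z_1$ is nondegenerate and $\E|J\cdot Z_1|>0$. Since $G$ and $L_0(Z)$ are centered, the limit has strictly negative mean. Both $\delta$ and $\eta$ may be taken arbitrarily small.
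\end{proof}

For Theorem~\ref{thm:density} we must show that the cut points outside $\Cl(\mu)$ contribute nothing. The next lemma does this by comparing derivatives in the base point with derivatives in the observation.

\begin{lemma}\label{lem:ball}
For each compact $Q\subset\M$ there are $c,s_0>0$ such that
\[
\int_{B(y,s)}|\phi_u-\phi_0|\dvol\le c\,s^{d-1}|u|\qquad\text{for }y\in Q,\ s\le s_0,\ |u|\le r_* .
\]
\end{lemma}

\begin{proof}
By compactness we may let $x$ range over one small normal chart, and use Euclidean balls and Lebesgue measure there. Write $f(u,x)=f_x(u)$. If $z$ is a midpoint of $m(u)$ and $x$, then
\[
f(u',x')\le2f_z(u')+\dist^2(z,x'),\qquad\text{with equality at }(u',x')=(u,x).
\]
Lemma~\ref{lem:semi} applies to each term, so $f$ is semiconcave jointly in $(u,x)$. Its gradient is bounded, and its second derivatives are Radon measures. A positive semidefinite matrix measure is dominated by its trace, so
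\[
|\nabla_x^2f|\le c-\tr\nabla_x^2f .
\]
Here and below, a constant stands for that multiple of Lebesgue measure in $(u,x)$.

For almost every $(u,x)$, the gradient $\nabla_xf$ determines the final velocity of the minimizing geodesic from $m(u)$ to $x$. Running the geodesic flow backwards recovers $m(u)$ and the initial velocity, and hence $\nabla_uf$. Thus $\nabla_uf=\Psi(x,\nabla_xf)$ almost everywhere. The map $\Psi$ is smooth near the compact closure of the set of values taken, so after a cutoff it is globally Lipschitz.

If $A$ has locally bounded variation, then $|\partial_e(\Psi\circ A)|\le\mathrm{Lip}(\Psi)\,|\partial_eA|$ as measures, for every direction $e$. This follows by mollifying $A$. Apply it to $A=(x,\nabla_xf)$, first in the $u$-directions and then in the $x$-directions. Since mixed distributional derivatives commute,
\[
|\nabla_u^2f|\le c\,|\nabla_u\nabla_xf|=c\,|\nabla_x\nabla_uf|\le c\,(1+|\nabla_x^2f|)\le c\,(c-\tr\nabla_x^2f).
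\]

Let $0\le\chi\le1$ be smooth, equal to one on $B(y,s)$, supported in $B(y,2s)$, and with $|\nabla\chi|\le c/s$. Put $F_\chi(u)=\int f(u,x)\chi(x)\,\diff x$. For a test function $\vartheta(u)$, the last display and integration by parts in $x$ give
\[
\Big|\int F_\chi\,\partial_j\partial_k\vartheta\,\diff u\Big|\le c\iint|\vartheta(u)|\,\big(c\chi+\nabla\chi\cdot\nabla_xf\big)\,\diff x\,\diff u\le c\,s^{d-1}\|\vartheta\|_{L^1}.
\]
So the distributional Hessian of the continuous function $F_\chi$ is bounded by $c\,s^{d-1}$. Therefore $|\Delta_\sigma F_\chi(0)|\le c\,s^{d-1}\sigma^2$, and \eqref{eq:omega} gives $\int\omega_{0,r}\chi\,\diff x\le c\,s^{d-1}r$. Apply Lemma~\ref{lem:osc}(a) with $r=|u|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We first show that, for every $\chi\in C_c(\M)$,
\begin{equation}\label{eq:weak}
\int\chi\,(\phi_u-\phi_0)\dvol=\Big(\int\chi\,\diff\mathfrak D_\mu\Big)u+o(|u|).
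\end{equation}
Let $\mathcal Q=\Cut(\mu)\setminus\Cl(\mu)$, a closed set. If $\chi$ is supported off $\mathcal Q$, use a partition of unity. Away from the cut locus, \eqref{eq:weak} is Taylor's formula. Near a cleave point it follows from \eqref{eq:jump} and \eqref{eq:co1}.

For general $\chi$, let $Q$ be its support and fix $\eta>0$. By \eqref{eq:null}, finitely many balls centered in $Q$, with radii $s_i\le s_0$ and $\sum s_i^{d-1}\le\eta$, cover the compact set $\mathcal Q\cap Q$. On their union $\mathcal O_\eta$, Lemma~\ref{lem:ball} gives
\[
\int_{\mathcal O_\eta}|\phi_u-\phi_0|\dvol\le c\,\eta|u| .
\]
Testing against $C_c(\mathcal O_\eta\setminus\mathcal Q)$ and using the case already proved, we get $|\mathfrak D_\mu|(\mathcal O_\eta)\le c\eta$. In particular $\mathfrak D_\mu$ is finite on $Q$. Split $\chi$ into a part supported off $\mathcal Q$ and a part that is supported in $\mathcal O_\eta$ and bounded by $\|\chi\|_\infty$. The error in \eqref{eq:weak} is then at most $c\eta\|\chi\|_\infty|u|+o(|u|)$. Since $\eta$ is arbitrary, \eqref{eq:weak} holds.

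Lemma~\ref{lem:ball} also gives $\int_Q|\phi_u-\phi_0|\dvol=O(|u|)$ for every compact $Q$, and similarly for $\psi$. Since $\varrho$ is bounded and compactly supported,
\[
\E\big[|\phi_u(X)-U|\,|\psi_v(Y)-V|\big]+|\E\phi_u(X)|\,|\E\psi_v(Y)|=O(|u||v|).
\]
Hence
\[
C(\theta)-C(0)=\int(\phi_u-\phi_0)\,a^\top\dvol+\int\tilde a\,(\psi_v-\psi_0)^\top\dvol+O(|\theta|^2).
\]
The functions $a$ and $\tilde a$ are continuous and compactly supported, so \eqref{eq:weak} gives the stated derivative.

Finally, cut loci have volume zero. By dominated convergence, $\E f_X(u)$ is therefore $C^1$ near $0$, with gradient $-T(u)^{-1}\E\phi_u(X)$. By \eqref{eq:weak} with $\chi=\varrho_X$, and since $\E U=0$ and $T(0)=I$, this gradient is $H_Xu+o(|u|)$. So $H_X$ is the Hessian at a minimum, and it is positive definite if it is invertible. The same holds for $Y$. Thus (B3) holds, and Theorem~\ref{thm:clt}(i) completes the proof.
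\end{proof}

\end{document}
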